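# Towards Understanding the Transitivity of Task Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide ReLU network pretrained on one task assigns labels to the inputs of another. Liu, Long, Wang and Jordan (2019) measure task similarity by comparing these transformed labels with the true ones. When the two agree, the leading terms of their optimization and generalization estimates vanish. This paper asks which tasks can be joined by a chain of such perfect transfers. In every input dimension $d\ge3$, we show that 1) a task can be turned *exactly* into any task of strictly smaller complexity $y^\top H^{-1}y$, and into no other task with a different predictor. The intermediate inputs can be arbitrarily small perturbations of the source and target inputs. 2) The chain need not depend on the labels: every strict contraction between the two label spaces is realized by one sequence of unlabeled datasets. 3) With unrestricted intermediate inputs, polynomially many datasets of polynomial size suffice, and networks of polynomial width follow the chain. The main obstacle is that the ReLU kernel dissipates complexity along a smooth path of datasets, however finely the path is divided. We show how to make this loss arbitrarily small.

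## 1 Introduction

Neural networks are increasingly trained on the outputs of other neural networks. Distillation, pseudo-labeling and gradual domain adaptation all pass labels from one dataset to the next through a trained model, often many times. Each step is usually justified by the similarity of the two tasks involved.

Liu et al. (2019) gave this similarity a precise form for two-layer ReLU networks. Pretraining on a task $P$ produces the *transformed labels* $y_{P\to Q}=H_{PQ}^\top H_P^{-1}y_P$ on the inputs of a task $Q$, where the $H$'s are Gram matrices of the tangent kernel. The residual $y_Q-y_{P\to Q}$ controls both the initial gradient and the distance traveled in fine-tuning. Call the transfer *perfect* if this residual is zero.

Their analysis concerns one transfer. If $P$ transfers perfectly to $P_1$, and $P_1$ to $P_2$, and so on up to $Q$, what must $P$ and $Q$ have in common? Equivalently, suppose each network in a sequence is trained from scratch on the predictions of its predecessor. What can be achieved by someone who chooses only the unlabeled inputs?

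One restriction is immediate: the complexity $y^\top H^{-1}y$ cannot increase, and it drops whenever the predictor changes. We prove that there is no other. For example, there is a sequence of imperceptible augmentations of a dataset that returns *every* labeling $y$ as $-0.99\,y$. Source labels can likewise be turned into any simpler labeling of unrelated inputs.

Finally, we bound the length of the chains and pass to networks of finite width. The chains are designed, so our results describe what repeated transfer can do in the worst case. They make no claim about randomly chosen datasets.

## 2 Related Work

Our setting is that of Liu et al. (2019), which builds on Du et al. (2019) and Arora et al. (2019). Shachaf et al. (2021) proved risk bounds for one fine-tuning step in the same model. Transitivity has been examined experimentally. Zamir et al. (2018) found little benefit from intermediate tasks, while Kim et al. (2023) found that positive transfer is often transitive. We know of no earlier characterization of the tasks joined by chains of transfers in this model.

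Another line of work studies repeated training on a model's own predictions. Mobahi et al. (2020) and Dang et al. (2026) analyzed regularized self-distillation on fixed inputs, and Dohmatob et al. (2024) analyzed random inputs. Kumar et al. (2020) bounded the error of self-training along gradually shifting domains and gave examples in which it grows. Wang et al. (2022) improved the dependence on the number of domains from exponential to linear. These works estimate the error along a given sequence, whereas we determine all outcomes over all sequences.

Our techniques have a history in quantum mechanics. Steering a state by many projections goes back to von Neumann (1932) and Aharonov and Vardi (1980). Anandan and Pines (1989) identified the holonomy of a dense cycle of projections, and Pachos and Zanardi (2001) discuss its universality. Oikhberg (1999) characterized the strict contractions that are products of *arbitrary* orthogonal projections. Here only spans of kernel sections are available. These vary nonsmoothly with the inputs, and the classical limiting argument fails (Proposition 1). The main new ingredient is the construction that repairs it (Lemmas 3 and 4). We also use the dilation of Halmos (1950), and a passage from approximate to exact reachability that is familiar in control theory (Jurdjevic, 1997).

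## 3 How Can Transferred Labels Be Steered?

We first describe the mechanism informally. Precise statements follow in Section 4, and the proofs are in Appendix A.

**Moving one input.** Each transfer is an orthogonal projection of the predictor. For a smooth kernel, moving an input by $h$ loses $O(h^2)$ of the squared norm, so sufficiently slow motion is almost free. The ReLU kernel has a cusp on the diagonal. Its loss is of order $h$, and subdividing the path does not remove it.

**Moving a row of inputs.** Replace the input by a short row of inputs perpendicular to the direction of motion, and advance the whole row. The kernel coefficient then spreads along the row like a centered random walk. The total loss, including the final return to a single input, is governed by the mean displacement of this walk. That is much smaller than the distance covered.

**Moving two inputs in turn.** Now move one input, move a second, return the first, and return the second. The dataset is restored, but the predictor has been rotated in a plane. These rotations generate all others.

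## 4 Theoretical Analysis

### 4.1 Setup

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with $d\ge3$ throughout, and let $\theta(x,z)$ be the angle between $x,z\in\mathbb S$. The network is $m^{-1/2}\sum_{r=1}^m a_r\max\{w_r^\top x,0\}$. The signs $a_r$ are random and fixed. The weights start from $\mathcal N(0,\kappa^2I)$ and follow gradient descent on the squared loss. The tangent kernel is
$$k(x,z)=\varphi(\theta(x,z)),\qquad \varphi(\theta)=\frac{(\pi-\theta)\cos\theta}{2\pi}.$$

A *dataset* is a nonempty finite set $X\subset\mathbb S$ with no two inputs parallel. Its *separation* is the smallest of $1$ and the angles $\theta(x,\pm z)$ over distinct $x,z\in X$. Write $H_{XX'}=(k(x,x'))_{x\in X,x'\in X'}$ and $H_X=H_{XX}$. The matrix $H_X$ is positive definite (Lemma 1).

A *task* $P=(X_P,y_P)$ is a dataset with real labels. Abbreviating $X_P$ to $P$ in subscripts, define
$$y_{P\to Q}=H_{PQ}^\top H_P^{-1}y_P,\qquad \mathcal C(P)=\sqrt{y_P^\top H_P^{-1}y_P},$$
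$$D(P,Q)=\sqrt{(y_Q-y_{P\to Q})^\top H_Q^{-1}(y_Q-y_{P\to Q})}.$$
The quantity $D(P,Q)$ is the leading term in the bound of Liu et al. (2019, Theorem 2) on the fine-tuning distance. The complexity $\mathcal C$ is its counterpart for training from scratch.

A *chain* of length $L$ is a sequence of datasets $X_0,\dots,X_L$. It propagates labels by perfect transfers,
$$y_j=H_{X_{j-1}X_j}^\top H_{X_{j-1}}^{-1}y_{j-1},$$
and its *transfer matrix* is the map $y_0\mapsto y_L$. We say that $Q$ is *reachable from $P$ in $U$* if some chain of subsets of $U$ leads from $X_P$ to $X_Q$ and sends $y_P$ to $y_Q$.

We work in the reproducing kernel Hilbert space of $k$. Put $k_x=k(x,\cdot)$ and $V_X=\operatorname{span}\{k_x:x\in X\}$, and let $\Pi_X$ be the orthogonal projection onto $V_X$. The *predictor* $f_P$ is the element of $V_{X_P}$ that interpolates $y_P$. Since $\Pi_Xf$ agrees with $f$ on $X$,
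$$\mathcal C(P)=\|f_P\|,\qquad D(P,Q)=\|f_Q-\Pi_{X_Q}f_P\|. \tag{1}$$
A chain therefore acts on predictors by its *operator* $\Pi_{X_L}\cdots\Pi_{X_1}:V_{X_0}\to V_{X_L}$. As $\|k_x\|^2=1/2$, all labels along a chain starting from $P$ are bounded by $\mathcal C(P)/\sqrt2$.

### 4.2 Reachable Tasks

**Theorem 1 (The transitive closure of perfect transfer).** *Let $P,Q$ be tasks and let $U\subset\mathbb S$ be any open set containing $X_P\cup X_Q$. Then $Q$ is reachable from $P$ in $U$ if and only if*
$$\mathcal C(Q)<\mathcal C(P)\qquad\text{or}\qquad f_Q=f_P.$$

The set $U$ need not be connected. It may consist of tiny caps around the given inputs, so no path from the source domain to the target domain is required.

The individual steps can also be inconspicuous. Take $Q=(X_P,-(1-\varepsilon)y_P)$ with $0<\varepsilon<1$. By Pythagoras, successive predictors satisfy $\sum_j\|f_j-f_{j-1}\|^2\le2\varepsilon\,\mathcal C(P)^2$. No student differs from its teacher by more than $\sqrt\varepsilon\,\mathcal C(P)$ at any point of the sphere, yet every prediction ends with the opposite sign.

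**Corollary 1 (The path distance between tasks).** *Over all finite sequences of tasks $P=P_0,\dots,P_L=Q$,*
$$\inf\sum_{j=1}^L D(P_{j-1},P_j)=\max\{\mathcal C(Q)-\mathcal C(P),\,0\}.$$

Thus the largest function below $D$ that satisfies the triangle inequality depends on the two tasks only through their complexities. Theorem 1 follows from a stronger statement, in which the chain is chosen before the labels.

**Theorem 2 (The label maps realized by unlabeled data).** *Let $X,X'$ be datasets in an open set $U\subset\mathbb S$. The transfer matrix $T$ of any chain from $X$ to $X'$ satisfies $TH_XT^\top\preceq H_{X'}$. Conversely, every matrix with*
$$TH_XT^\top\prec H_{X'}$$
*is the transfer matrix of a chain in $U$ from $X$ to $X'$.*

In particular, every linear map of labels is realized up to a positive factor. A single chain can, for instance, apply any prescribed permutation to the class labels of the examples.

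### 4.3 Short Chains and Finite Networks

Call a chain *polynomial* if its length, the sizes of its datasets and their inverse separations are bounded by a polynomial in the stated parameters. The polynomial does not depend on $d$.

**Theorem 3 (The cost of reaching a task).** *Let $X_P$ and $X_Q$ each have at most $n$ inputs and separation at least $\Delta$. If $\mathcal C(Q)\le(1-\varepsilon)\,\mathcal C(P)$ with $0<\varepsilon<1$, then $Q$ is reachable from $P$ in $\mathbb S$ by a chain that is polynomial in $n,\Delta^{-1},\varepsilon^{-1}$.*

We have not optimized the degree, which is large. Growth in $\varepsilon^{-1}$ is unavoidable. A projection that turns the predictor by an angle $\omega_j$ multiplies its norm by $\cos\omega_j\le e^{-\omega_j^2/2}$. If $f_P$ and $f_Q\neq0$ form an angle $\omega>0$, Cauchy–Schwarz therefore gives
$$L\ge\frac{\omega^2}{2\log(\mathcal C(P)/\mathcal C(Q))}.$$

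**Corollary 2 (Networks of polynomial width).** *In Theorem 3, scale the labels so that $\mathcal C(P)\le1$, and let $0<\delta<1$. Starting from $P$, train an independently initialized network to convergence on each dataset of the chain, and label the next dataset with its outputs. There are choices of $m$, $\kappa^{-1}$ and the inverse step size, polynomial in $n,\Delta^{-1},\varepsilon^{-1},\delta^{-1}$, such that with probability at least $1-\delta$ every final label is within $\varepsilon$ of the corresponding entry of $y_Q$.*

### 4.4 Dissipation Along Smooth Paths

The natural candidate for a nearly lossless chain is a gradual deformation of the dataset, such as a slow rotation of images. It does not work.

**Proposition 1 (The loss of gradual transfer).** *Let $X(t)=\{x_1(t),\dots,x_n(t)\}$, $t\in[0,1]$, be a $C^2$ path of datasets of size $n$. As $L\to\infty$, the labels along the chain $X(0),X(1/L),\dots,X(1)$ converge to a path $y(t)$ with*
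$$\frac{d}{dt}\,y^\top H^{-1}y=-\frac1\pi\sum_{i=1}^n\|\dot x_i\|\,(H^{-1}y)_i^2,\qquad H=H_{X(t)}.$$

For a single input, a path of length $\ell$ multiplies the label by $e^{-\ell/\pi}$. Our chains avoid this loss by temporarily adding inputs.

## 5 Conclusion: Behind Task Similarity

What survives a long sequence of perfect transfers? In the model of Liu et al. (2019), only a bound on complexity is guaranteed to survive. Similarity of inputs and labels governs a single transfer, but whoever chooses the unlabeled data over many transfers can choose the resulting task.

Two questions remain open. We do not know whether nearly lossless steering is possible with datasets of bounded size. We also do not treat $d=2$, where there is no direction perpendicular to the motion.

## A Proofs of the Results in Section 4

All constants $c_i$, $C_i$ and those hidden in $O(\cdot)$ are absolute. We start with a crude eigenvalue bound. Sharper ones are known (Oymak and Soltanolkotabi, 2020).

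**Lemma 1.** *If $X$ has at most $n$ inputs and separation at least $\Delta$, then $H_X\succeq\lambda I$, where*
$$\lambda=\frac1{4\pi(2j+1)^2},\qquad j=\lceil\Delta^{-2}\log(2n)\rceil.$$

*Proof.* With $u=x^\top z$, we have $k=u/4+u\arcsin(u)/(2\pi)$. This is a nonnegative combination of the positive semidefinite kernels $u^i$. The coefficient of $u^{2j+2}$ is $\binom{2j}{j}4^{-j}/(2\pi(2j+1))\ge2\lambda$. The Gram matrix of $u^{2j+2}$ has unit diagonal and off-diagonal entries in $[0,1/(2n)]$, because $\cos^{2j}\Delta\le e^{-j\Delta^2}$. Hence it is at least $I/2$. ∎

Given $n$ and $\Delta$, put $\Lambda=n/\lambda^2$. It is polynomially bounded in $n$ and $\Delta^{-1}$, and $\Lambda\ge1/\lambda\ge10/\Delta$.

Let $Y$ be a dataset or the empty set. For $x\notin\pm Y$ define
$$g_x=(I-\Pi_Y)k_x,\qquad \nu(x)=\|g_x\|,\qquad e_Y(x)=g_x/\nu(x).$$
Let $\alpha_Y(x,z)$ be the angle between $e_Y(x)$ and $e_Y(z)$. We say that a chain *pins* $Y$ if all its datasets contain $Y$. Its operator then fixes $V_Y$ pointwise and preserves orthogonality to $V_Y$.

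**Lemma 2.** *Let $x_0\notin Y$, and let $Y\cup\{x_0\}$ have at most $n$ inputs and separation at least $\Delta$. Put $\beta=1/(\pi\nu(x_0)^2)$. Then $2/\pi\le\beta\le\Lambda$. There is $c_0\in(0,1)$ such that, for $x,z$ within angle $r\le c_0/\Lambda$ of $x_0$, both $\|e_Y(x)-e_Y(z)\|^2$ and $\alpha_Y(x,z)^2$ are of the form*
$$\beta\,\theta(x,z)\,(1+O(\Lambda r)).$$

*Proof.* The vector $g_{x_0}$ has coefficient $1$ on $k_{x_0}$, so $\lambda\le\nu(x_0)^2\le1/2$. This bounds $\beta$. Write $\theta=\theta(x,z)$. Since $|\varphi'|\le1$ and $H_Y\succeq\lambda I$,
$$\|\Pi_Y(k_x-k_z)\|^2\le n\theta^2/\lambda,\qquad\text{while}\qquad\|k_x-k_z\|^2=\theta/\pi+O(\theta^2).$$
Hence $\|g_x-g_z\|^2=\theta/\pi+O(\Lambda\theta^2)$ and $|\nu(x)^2-\nu(z)^2|\le\theta\sqrt{2n/\lambda}$. For small $c_0$, the latter bound gives
$$\nu(x)^2=\nu(x_0)^2(1+O(\Lambda r)),\qquad(\nu(x)-\nu(z))^2=O(\Lambda\theta^2).$$
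Substitute these into the identities
$$\|e_Y(x)-e_Y(z)\|^2=\frac{\|g_x-g_z\|^2-(\nu(x)-\nu(z))^2}{\nu(x)\nu(z)}=4\sin^2\frac{\alpha_Y(x,z)}2,$$
and use $\theta\le2r$ and $\beta\theta\le2\Lambda r$. ∎

From now on $r_0=c_*/\Lambda$, where $c_*\le c_0/2$ is a sufficiently small absolute constant.

Let $X=Y\cup\{x\}$, with $x\notin Y$, have at most $n$ inputs and separation at least $\Delta$. Put $e=e_Y(x)$. The chain $X,\ Y\cup\{x'\},\ X$ has operator
$$I-t\,e\otimes e,\qquad t=\sin^2\alpha_Y(x,x'). \tag{2}$$
By Lemma 2 and continuity, every $t\in[0,r_0/4]$ occurs for some $x'$ with $\theta(x,x')\le r_0$. The middle dataset then has separation at least $\Delta/2$.

### A.1 Proofs of Theorems 1 and 2

The proof has three parts. 1) One input can be moved with arbitrarily small loss. 2) Such moves generate all rotations. 3) Approximate realization of all contractions implies exact realization of the strict ones.

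#### A.1.1 Moving one input almost without loss

For an integer $s\ge1$, let $N=s^3$ and $M=s^4$. Define the following subsets of the Euclidean plane:
$$A_0=\{(0,0)\},\qquad A_j=\{j\}\times\{-M,\dots,M\}\quad(1\le j\le N),\qquad A_{N+1}=\{(N,0)\}.$$

**Lemma 3.** *There are constants $c_1\in(0,1)$ and $C_1\ge1$ with the following property. Let $\zeta=c_1s^{-8}$ and $0<\tau\le\zeta^2$. Let $e_a$, $a\in\bigcup_jA_j$, be unit vectors in a Hilbert space such that*
$$\big|\,\|e_a-e_b\|^2-\tau|a-b|\,\big|\le\zeta\tau\qquad\text{for all }a,b.$$
*Let $\Pi_j$ be the orthogonal projection onto $W_j=\operatorname{span}\{e_a:a\in A_j\}$. Then*
$$\Pi_{N+1}\cdots\Pi_1e_{(0,0)}=\gamma\,e_{(N,0)},\qquad 0<\gamma\le1,\qquad1-\gamma\le C_1\tau s^2.$$

A single direct projection would lose about $\tau s^3/2$, so the rows gain a factor of order $s$.

*Proof.* **The walk.** Let $G(t)=\sqrt{1+t^2}$, and let $\xi$ be an integer random variable with
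$$\mathbb P(\xi=t)=\tfrac12\big(G(t+1)-2G(t)+G(t-1)\big).$$
These numbers are nonnegative, symmetric and $O(|t|^{-3})$, and they sum to one. On $\mathbb Z$, the functions $\mathbb E|t-\xi|$ and $G(t)$ have the same second differences, and both are $|t|+o(1)$ at infinity. Therefore
$$\mathbb E|t-\xi|=\sqrt{1+t^2}\quad(t\in\mathbb Z),\qquad\mathbb E|\xi|=1,\qquad\mathbb E(|\xi|-s)_+=G(s)-s\le\frac1{2s}. \tag{3}$$

Take independent copies $\xi_1,\dots,\xi_N$. Let $S_0=0$, let $S_j$ be $S_{j-1}+\xi_j$ clipped to $[-M,M]$, and let $o_j=|S_{j-1}+\xi_j-S_j|$ be the overshoot. Note that $o_j\le|\xi_j|$. Put $Z_j=(j,S_j)$ for $j\le N$, and $Z_{N+1}=(N,0)$.

For $|t|\le M$ we have $|S_{j-1}+\xi_j-t|=|S_j-t|+o_j$. Together with (3), this gives
$$\mathbb E|Z_{j-1}-a|=\mathbb E|Z_j-a|+\mathbb Eo_j\qquad(a\in A_j,\ 1\le j\le N). \tag{4}$$

**The energy of the walk.** Let $(Z'_j)$ be an independent copy of $(Z_j)$, and set
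$$b_j=\mathbb E|Z_j-Z_j'|,\qquad\mathcal E_j=\mathbb E|Z_{j-1}-Z_j'|-\tfrac12b_{j-1}-\tfrac12b_j.$$
By (4), $\mathcal E_j=\frac12(b_j-b_{j-1})+\mathbb Eo_j$ for $j\le N$. Also $\mathcal E_{N+1}=\mathbb E|S_N|-\frac12b_N$. With $\bar o=\sum_jo_j$, the sum telescopes:
$$\sum_{j=1}^{N+1}\mathcal E_j=\mathbb E\bar o+\mathbb E|S_N|.$$

If $\bar o>0$, sum the inequality $|S_j|+o_j\le|S_{j-1}|+|\xi_j|$ up to the last overshoot. This gives $M+\bar o\le\sum_j|\xi_j|$. Since $M=Ns$, we have $\bar o\le\sum_j(|\xi_j|-s)_+$ in all cases, and so $\mathbb E\bar o\le s^2/2$.

Clipping $\xi$ to $[-s,s]$ gives a centered variable of variance at most $s\,\mathbb E|\xi|=s$. Hence $\mathbb E|\sum_j\xi_j|\le\sqrt{Ns}+s^2/2$. As $|S_N|\le|\sum_j\xi_j|+\bar o$, we conclude that
$$\sum_{j=1}^{N+1}\mathcal E_j\le3s^2. \tag{5}$$

**The projections follow the walk.** Put $v_j=\mathbb E\,e_{Z_j}\in W_j$ and $w_j=v_{j-1}-v_j$. By hypothesis, $\langle e_a,e_b\rangle=1-\frac\tau2|a-b|+O(\zeta\tau)$. Thus
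$$\|w_j\|^2=\tau\mathcal E_j+O(\zeta\tau)\qquad(1\le j\le N+1). \tag{6}$$
For $j\le N$, equation (4) gives $\langle w_j,e_a\rangle=-\frac\tau2\mathbb Eo_j+O(\zeta\tau)$ for every $a\in A_j$.

For $1\le j\le N$, the space $W_j$ is spanned by $e_{(j,-M)}$ and the $2M$ vectors $(e_{(j,t)}-e_{(j,t-1)})/\sqrt\tau$. Their Gram matrix is entrywise within $O(\zeta)$ of the identity, so it is at least $I/2$ when $c_1$ is small. Each of these vectors has inner product $O(\zeta\sqrt\tau)$ with $w_j$. Hence
$$\|\Pi_jw_j\|=O(\zeta\sqrt{M\tau})=O(s^{-6}\sqrt\tau).$$

Let $u_0=v_0$ and $u_j=\Pi_ju_{j-1}$. Then
$$u_j-v_j=\Pi_j(u_{j-1}-v_{j-1})+\Pi_jw_j,$$
so $\|u_j-v_j\|=O(s^{-3}\sqrt\tau)$ for $j\le N$. Since $u_j$ is the point of $W_j$ nearest to $u_{j-1}$,
$$\|u_{j-1}-u_j\|\le\|u_{j-1}-v_j\|\le\|w_j\|+O(s^{-3}\sqrt\tau)\qquad(1\le j\le N+1).$$
Pythagoras, (5) and (6) now give
$$1-\gamma^2=\sum_{j=1}^{N+1}\|u_{j-1}-u_j\|^2=O(\tau s^2).$$
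Finally, $\gamma=\langle u_N,e_{(N,0)}\rangle\ge1-O(\tau M)-O(\sqrt\tau)>0$ for small $c_1$. Therefore $1-\gamma\le1-\gamma^2$. ∎

For $x,x'\notin\pm Y$, define the *move* from $x$ to $x'$ with $Y$ pinned to be the isometry $V_{Y\cup\{x\}}\to V_{Y\cup\{x'\}}$ that fixes $V_Y$ and sends $e_Y(x)$ to $e_Y(x')$.

**Lemma 4.** *Let $|Y|<n$. Let $\Gamma\subset\mathbb S\setminus\pm Y$ be a path of length $\ell$ from $x$ to $x'$ such that $Y\cup\{z\}$ has separation at least $\Delta$ for all $z\in\Gamma$. For $0<\varepsilon<1$, there is a chain from $Y\cup\{x\}$ to $Y\cup\{x'\}$ that pins $Y$ and sends $e_Y(x)$ to $\gamma e_Y(x')$ with $\gamma\in[1-\varepsilon,1]$. Its inputs outside $Y$ lie within $\varepsilon$ of $\Gamma$, and it is polynomial in $n,\Delta^{-1},\ell,\varepsilon^{-1}$.*

In particular, the operator of this chain is within $\varepsilon$ of the move.

*Proof.* For a small constant $c_2$, set
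$$s=\lceil C_1\Lambda(\ell+2)/\varepsilon\rceil,\qquad\ell_0=\frac{c_2}{\Lambda s^{13}},\qquad h=\frac{\ell_0}{s^3}.$$
Starting at $x$, repeatedly hop to the next point of $\Gamma$ at angle $\ell_0$ from the current point. When there is none, reach $x'$ through an auxiliary point at angle $\ell_0$ from both the current point and $x'$. There are at most $\ell/\ell_0+2$ hops. Each has length $\ell_0$ and has an endpoint $x_0$ on $\Gamma$.

Consider a hop from $z$ to $z'$. Choose orthonormal tangent vectors $t_1,t_2$ at $z$, with $t_1$ pointing to $z'$. This uses $d\ge3$. Let
$$\psi(a)=\exp_z\big(h(a_1t_1+a_2t_2)\big),$$
so that $\psi(0,0)=z$ and $\psi(N,0)=z'$. All the sets $\psi(A_j)$ lie within $r=3s\ell_0$ of $x_0$, and $r\le\min\{\varepsilon,c_0/\Lambda\}$. Moreover $\theta(\psi(a),\psi(b))=h|a-b|(1+O(r^2))$.

Apply Lemma 2 at $x_0$, and put $e_a=e_Y(\psi(a))$ and $\tau=\beta h$. Since $|a-b|\le3s^4$,
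$$\big|\,\|e_a-e_b\|^2-\tau|a-b|\,\big|=O(\Lambda s^5\ell_0)\,\tau=O(c_2s^{-8})\,\tau,\qquad\tau\le c_2s^{-16}.$$
For small $c_2$, Lemma 3 applies. The sets $Y\cup\psi(A_j)$ are datasets of separation at least $h/2$, and their spans are the orthogonal sums $V_Y\oplus W_j$. They form a chain that sends $e_Y(z)$ to a positive multiple of $e_Y(z')$, with factor at least $1-C_1\Lambda\ell_0/s$. The product of these factors over all hops is at least $1-C_1\Lambda(\ell+2)/s\ge1-\varepsilon$. ∎

Call an operator $V_X\to V_{X'}$ *attainable* if it is a limit of operators of chains in $U$ from $X$ to $X'$. Compositions of attainable operators are attainable. By Lemma 4, so is any move along a rectifiable path in $U\setminus\pm Y$.

#### A.1.2 Generating all rotations

Let $\Omega_Y=\{(x,z):x,z\notin\pm Y,\ x\ne\pm z\}$. For $(x,z)\in\Omega_Y$, let $E(x,z)$ be the orthogonal complement of $V_Y$ in $V_{Y\cup\{x,z\}}$. It is a plane, which we orient by the basis $(e_Y(x),e_Y(z))$. Write $\alpha=\alpha_Y$.

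**Lemma 5.** *Consider the four moves*
$$(x,z)\to(x',z)\to(x',z')\to(x,z')\to(x,z)$$
*between pairs in $\Omega_Y$, each pinning $Y$ and the unmoved input. Their composition fixes $V_Y$ and rotates $E(x,z)$ by*
$$\omega=\alpha(x',z)-\alpha(x,z)+\alpha(x,z')-\alpha(x',z').$$
*Suppose further that $Y\cup\{z\}$ has at most $n$ inputs and separation at least $\Delta$, and that $x',x,z,z'$ lie in this order on a great circle at consecutive angles $r_0$. Then $\omega\ge0.07\sqrt{r_0}$.*

*Proof.* The first move fixes $e_Y(z)$. It sends the unit normal to $e_Y(z)$ on the side of $e_Y(x)$ to the unit normal on the side of $e_Y(x')$. It therefore preserves orientation, and so do the other three moves.

Follow a nonzero vector through the four planes, and let $\phi$ be its oriented angle from the first basis vector. Moving the second input preserves $\phi$. Moving the first preserves $\phi-\alpha$, which is the angle from the second basis vector. Adding the changes in $\phi$ gives $\omega$.

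In the special configuration, Lemma 2 with $x_0=z$ gives
$$\omega=\sqrt{\beta r_0}\,\big(2\sqrt2-1-\sqrt3+O(c_*)\big).$$
Here $2\sqrt2-1-\sqrt3>0.096$ and $\sqrt\beta>0.79$. ∎

**Lemma 6.** *For every dataset $X\subset U$, all elements of $SO(V_X)$ are attainable.*

*Proof.* The attainable elements form a closed subsemigroup of a compact group, and hence a closed subgroup $\mathcal G$. Fix distinct $x,z\in X$ and put $Y=X\setminus\{x,z\}$.

The function $\alpha$ is real analytic on $\Omega_Y$. Indeed, $k$ is analytic at nonparallel pairs, and Lemma 1 gives $\nu>0$ and $0<\alpha<\pi$. The set $\Omega_Y$ is connected, because it is the complement in $\mathbb S\times\mathbb S$ of finitely many closed submanifolds of codimension $d-1\ge2$.

Choose small open caps $B\ni x$ and $B'\ni z$ in $U$ with $B\times B'\subset\Omega_Y$. Suppose that $\omega=0$ for all $(x',z')\in B\times B'$. Then $\alpha$ is there a function of $x'$ plus a function of $z'$, so its mixed second derivative vanishes on $B\times B'$. By analyticity, that derivative vanishes on all of $\Omega_Y$. Now take the special configuration of Lemma 5, and integrate over the product of its two outer arcs. This gives $\omega=0$ for that configuration, a contradiction.

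Thus $\omega$ is continuous and nonconstant on $B\times B'$, and it takes an interval of values. By Lemmas 4 and 5, $\mathcal G$ contains every rotation of $E(x,z)$ that fixes $V_Y$.

Let $(k_x^*)_{x\in X}$ be the basis of $V_X$ dual to $(k_x)_{x\in X}$. Then $E(x,z)=\operatorname{span}\{k_x^*,k_z^*\}$. So the Lie algebra of $\mathcal G$ contains $k_x^*\otimes k_z^*-k_z^*\otimes k_x^*$ for every pair $x\ne z$. These operators span all skew operators, and therefore $\mathcal G=SO(V_X)$. ∎

#### A.1.3 From approximate to exact transfer

Let $T$ be a contraction of $V_X$. Enlarge $X$ to a dataset $\widetilde X\subset U$ with $2|X|+1$ inputs, and identify $V_{\widetilde X}$ isometrically with $V_X\oplus V_X\oplus\mathbb R$, the first summand being $V_X$ itself. For one choice of sign, the Halmos dilation
$$R=\begin{pmatrix}T&(I-TT^*)^{1/2}\\(I-T^*T)^{1/2}&-T^*\end{pmatrix}\oplus(\pm1) \tag{7}$$
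belongs to $SO(V_{\widetilde X})$, and $\Pi_XR|_{V_X}=T$. The step from $X$ to $\widetilde X$ is the inclusion, and the step back is $\Pi_X$. By Lemma 6, every contraction of $V_X$ is attainable.

**Lemma 7.** *Every invertible operator $T$ on $V_X$ with $\|T\|<1$ is the operator of a chain in $U$ from $X$ to $X$.*

*Proof.* Let $\mathcal R$ be the semigroup of operators of such chains. We have just shown that it is dense in the unit ball. By (2), it contains $I-tJ$ for all small $t\ge0$, where $J$ is a fixed rank-one orthogonal projection. Let $q=|X|^2$. For operators $A_0,\dots,A_q$ on $V_X$, define
$$F(t_1,\dots,t_q)=A_0(I-t_1J)A_1\cdots(I-t_qJ)A_q.$$

The Jacobian determinant of $F$ at $0$ is a polynomial in $(A_0,\dots,A_q)$. We claim that it is not identically zero. Rank-one idempotents span all operators, so there is a basis of the form $B_iJB_i^{-1}$, $1\le i\le q$. Take $A_0=B_1$, $A_i=B_i^{-1}B_{i+1}$ for $0<i<q$, and $A_q=B_q^{-1}$. Then $\partial_iF(0)=-B_iJB_i^{-1}$, which proves the claim.

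The tuples with nonzero determinant therefore form an open dense set. We can choose one with all $A_i\in\mathcal R$ and arbitrarily close to $I$. By the inverse function theorem, $F$ maps a small cube $(0,t_*)^q$ onto an open set $\mathcal O\subset\mathcal R$, which lies as close to $I$ as we wish.

Then $\{TA^{-1}:A\in\mathcal O\}$ is a nonempty open subset of the unit ball. It contains some $S\in\mathcal R$, so $T=SA\in\mathcal R$. ∎

**Proof of Theorem 2.** Identify a matrix $T$ with the corresponding operator $V_X\to V_{X'}$. By (1), its norm is $\|H_{X'}^{-1/2}TH_X^{1/2}\|_2$. The two matrix inequalities in the theorem thus say $\|T\|\le1$ and $\|T\|<1$. The first holds for any product of projections.

Let $\|T\|<\rho<1$, and suppose first that $Z=X\cup X'$ is a dataset. Apply (7) to the contraction $\rho^{-1}T\Pi_X$ of $V_Z$, obtaining $R\in SO(V_{\widetilde Z})$. By Lemma 7, $\rho R$ is the operator of a chain from $\widetilde Z$ to itself. Prepend $X$ and append $X'$. The resulting operator is $\Pi_{X'}\rho R|_{V_X}=T$.

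If $X\cup X'$ contains antipodal inputs, perturb $X'$ to a dataset $X''\subset U$ of the same size such that $X\cup X''$ is a dataset. For a small perturbation, $B=\Pi_{X'}|_{V_{X''}}$ is invertible and $\|B^{-1}T\|<1$. Realize $B^{-1}T$ as above, and append $X'$. ∎

**Proof of Theorem 1.** An orthogonal projection either fixes a vector or strictly decreases its norm, which proves necessity. If $f_Q=f_P$, the chain $X_P,X_Q$ suffices. If $\mathcal C(Q)<\mathcal C(P)$, apply Theorem 2 to the strict contraction $f\mapsto\langle f,f_P\rangle f_Q/\|f_P\|^2$. ∎

**Proof of Corollary 1.** By (1), $\mathcal C(P_j)-\mathcal C(P_{j-1})\le D(P_{j-1},P_j)$. Summing gives the lower bound.

For the upper bound, let $Q_t=(X_Q,ty_Q)$ with $t\in[0,1]$. By Theorem 1, $Q_t$ is reachable at zero cost if $t=0$ or $t\,\mathcal C(Q)<\mathcal C(P)$. One further step costs $D(Q_t,Q)=(1-t)\,\mathcal C(Q)$. Take the infimum over these $t$. ∎

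### A.2 Proof of Theorem 3

We first steer a vector exactly within one plane. We then use this to collapse the source task onto a single input, and to expand a single input into the target task. In this subsection, "polynomial" refers to $n,\Delta^{-1},\varepsilon^{-1}$.

**Lemma 8.** *Let $(x,z)\in\Omega_Y$, and let $X=Y\cup\{x,z\}$ have at most $n$ inputs and separation at least $\Delta$. Let $u,v$ be unit vectors in $E=E(x,z)$, and let $0<\varepsilon<1$. There is a polynomial chain from $X$ to $X$ that pins $Y$ and sends $u$ to $\gamma v$ for some $\gamma\ge1-\varepsilon$.*

*Proof.* We may assume $\varepsilon\le r_0/4$, since $r_0^{-1}$ is polynomially bounded.

**Approximating a rotation.** Follow the shortest arc from $x$ towards $z$, and stop at the point $x_1$ at angle $r_0$ from $z$. The caps of radius $\Delta/4$ around the points of $\pm Y$ are disjoint and contain neither $x$ nor $x_1$. Where the arc crosses a cap, replace the crossing by a shortest arc on its boundary, which is connected because $d\ge3$. The resulting path has length $O(n)$ and stays at angle at least $r_0$ from $\pm(Y\cup\{z\})$.

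Let $p(t)$ be the unit-speed great circle with $p(0)=z$ and $p(-r_0)=x_1$. For $t\in[0,r_0]$, apply Lemma 5 at the pair $(x_1,z)$, with $x'=p(-r_0-t)$ and $z'=p(t)$. The rotation angle $\omega(t)$ is continuous, with $\omega(0)=0$ and $\omega(r_0)\ge0.07\sqrt{r_0}$. So every angle in $[0,2\pi]$ equals $K\omega(t)$ for some $t$, where $K=\lceil100/\sqrt{r_0}\rceil$.

Move $x$ to $x_1$, repeat this cycle $K$ times, and move $x_1$ back. This writes any rotation of $E$ as a product of $4K+2$ moves, along paths of length $O(n)$ and separation at least $r_0$. Apply Lemma 4 to each move with accuracy $\varepsilon/(100(4K+2))$. The rotation is then within $\varepsilon/100$ of the operator of a polynomial chain that pins $Y$.

**Correcting the direction.** The vectors $e=e_{Y\cup\{z\}}(x)$ and $e'=e_Y(z)$ form an orthonormal basis of $E$. Put
$$w_t=\frac{(1-t)e+e'}{\sqrt2}=(I-t\,e\otimes e)\,w_0.$$
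Choose rotations with $R_1u=w_0$ and $R_2w_{\varepsilon/4}=\|w_{\varepsilon/4}\|\,v$. Let $S_1,S_2$ be the chain operators that approximate them as above. By (2), for each $t\in[0,\varepsilon/2]$ a polynomial chain pinning $Y$ sends $u$ to
$$u_t=S_2(I-t\,e\otimes e)S_1u\in E,\qquad\text{with}\qquad\|u_t-R_2w_t\|\le\varepsilon/50.$$

The vectors $R_2w_0$ and $R_2w_{\varepsilon/2}$ lie on opposite sides of the line $\mathbb Rv$, each at distance at least $\varepsilon/8$ from it. By continuity, $u_t=\gamma v$ for some $t$. For this $t$,
$$|1-\gamma|\le\varepsilon/50+\|w_t-w_{\varepsilon/4}\|+\big(1-\|w_{\varepsilon/4}\|\big)\le\varepsilon.\qquad∎$$

**Proof of Theorem 3.** The case $\mathcal C(P)=0$ is trivial. Otherwise let $\varepsilon'=\varepsilon/(2n)$, and use Lemmas 4 and 8 with this accuracy. Write $\hat k_x=\sqrt2\,k_x$.

Let $X=Y\cup\{x,z\}$ be a subset of $X_P$ or $X_Q$ with at least two inputs. Write $f\in V_X$ as $\Pi_Yf+au$, with $u$ a unit vector in $E(x,z)$. Lemma 8 gives two operations.

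- *Collapse.* Steer $u$ to $\gamma e_Y(z)$ and drop $x$. This sends $f$ to an element of $V_{X\setminus\{x\}}$ of norm at least $(1-\varepsilon')\|f\|$.
- *Expansion.* Starting from $X\setminus\{x\}$, add $x$ and steer $e_Y(z)$ to $\gamma u$. This produces $f$ exactly from $\Pi_Yf+(a/\gamma)e_Y(z)$, whose norm is at most $\|f\|/(1-\varepsilon')$.

Iterating, we find inputs $p\in X_P$ and $q\in X_Q$, a chain sending $f_P$ to $a_P\hat k_p$, and a chain sending $a_Q\hat k_q$ to $f_Q$, where
$$|a_P|\ge(1-\varepsilon')^{n-1}\mathcal C(P),\qquad|a_Q|\le(1-\varepsilon')^{-(n-1)}\mathcal C(Q).$$

Move $p$ to $q$ by Lemma 4 with $Y=\emptyset$. If $a_Pa_Q<0$, add an input orthogonal to $q$, steer $\hat k_q$ to $-\gamma\hat k_q$ by Lemma 8, and drop the added input. We now have $a\hat k_q$ with $a\,a_Q\ge0$ and
$$|a|\ge(1-\varepsilon')^{n+1}\mathcal C(P)\ge|a_Q|,$$
because $(1-\varepsilon')^{2n}\ge1-\varepsilon$.

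Finally, the chain $\{q\},\{q'\},\{q\}$ multiplies the predictor by $4\varphi(\theta(q,q'))^2$, which takes every value in $[0,1]$. Choose the value $a_Q/a$ and continue with the expansion. The whole chain consists of $O(n)$ polynomial pieces. ∎

**Proof of Corollary 2.** This is the only place where we use a finite-width estimate. It is the bound on $\boldsymbol\epsilon_4$ in Appendix C.2 of Liu et al. (2019), which reads as follows. Suppose the source labels lie in $[-1,1]$, and let $\lambda_P,\lambda_Q$ be the smallest eigenvalues of $H_P,H_Q$. Take step size $O(\lambda_P/n_P^2)$, scale $\kappa=O(\lambda_P^2\lambda_Q^2\delta\,n_P^{-2}n_Q^{-1/2})$, and width $m\ge\operatorname{poly}(n_P,n_Q,\lambda_P^{-1},\lambda_Q^{-1},\delta^{-1},\kappa^{-1})$. With probability at least $1-\delta$, the outputs $u$ of the pretrained network on $X_Q$ satisfy
$$\|u-y_{P\to Q}\|_2=O\Big(\frac{n_P\sqrt{n_Q}\,\kappa}{\lambda_P\delta}\Big)+O\Big(\frac{n_P^2n_Q}{m^{1/4}\lambda_P^{3/2}\kappa^{1/2}\delta}\Big).$$

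By Lemma 1, all Gram matrices in our chain are at least $\mu I$, with $\mu^{-1}$ polynomially bounded. Choose $\kappa$ and then $m$ so that each step has error at most $\varepsilon\sqrt\mu/(3L)$, with conditional failure probability at most $\delta/L$.

Exact transfers are contractions in the norms $\sqrt{y^\top H^{-1}y}$. By induction, the error after $j$ steps is therefore at most $j\varepsilon/(3L)$ in that norm. The actual labels are then bounded by $(1+1/3)/\sqrt2<1$, so the estimate applies at the next step. A union bound and the inequality $|y_i|\le\sqrt{y^\top H^{-1}y/2}$ finish the proof. ∎

### A.3 Proof of Proposition 1

Let $B_{ij}=\partial_hk(x_i(t+h),x_j(t))|_{h=0}$ for $i\ne j$, and let $B_{ii}=0$. Then $B+B^\top=\dot H$. Put $F=\operatorname{diag}(\|\dot x_i\|)$. Since $\varphi(\theta)=\frac12-\frac\theta{2\pi}+O(\theta^2)$, for $h>0$ we have
$$H_{X(t)X(t+h)}^\top=H+h\Big(B-\frac F{2\pi}\Big)+O(h^2),$$
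uniformly in $t$, with a constant that here depends on the path. The chain is therefore a convergent Euler scheme for the linear equation
$$\dot y=\Big(B-\frac F{2\pi}\Big)H^{-1}y.$$
With $a=H^{-1}y$,
$$\frac d{dt}\,y^\top H^{-1}y=2a^\top\Big(B-\frac F{2\pi}\Big)a-a^\top\dot Ha=-\frac1\pi\,a^\top Fa.\qquad∎$$
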